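# Rigidity and least bandwidth of continuous linearizations of matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiedler-like pencils linearize an $n\times n$ matrix polynomial $P(\lambda)$ of degree $m$ by copying its coefficients into a pencil, and some of them are block tridiagonal. We ask what can be gained if the entries of the pencil may be arbitrary continuous functions of the coefficients. We assume no smoothness, and no continuity of the equivalence transformations. We do assume that $n\ge 2$ and that the pencil is defined for all complex monic polynomials near $(\lambda-\lambda_0)^mI_n$, for some $\lambda_0$.

For $mn\geq4$ we show that such a linearization induces a map of odd Brouwer degree on monic polynomials. Hence at least $mn^2$ of its scalar coefficients are nonconstant, although there are only $mn$ eigenvalues. In particular, for $n\ge4$, a continuous map that sends each complex $n\times n$ matrix to a similar matrix covers a neighborhood of $0$. The threshold is sharp, as we construct a continuous Hessenberg form for $n=3$. We also find the least scalar lower bandwidth for every $m$ and every $n\geq 2$. It equals $n$ when $m\ge3$, so a block tridiagonal generalized Fiedler pencil is optimal among all continuous constructions.

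**Key words.** Matrix polynomial, Linearization, Fiedler pencil, Bandwidth, Smith form, Hessenberg form, Brouwer degree.

**AMS subject classifications.** 65F15, 15A21, 15A22, 55M25

## 1. Introduction

A polynomial eigenvalue problem is usually solved by passing to a pencil with the same spectral data. Let
$$P(\lambda)=\sum_{i=0}^m\lambda^iA_i,\qquad A_0,\ldots,A_m\in\mathbb C^{n\times n}.$$
An $N\times N$ pencil $L(\lambda)$ is a *linearization* of $P(\lambda)$ if $U(\lambda)L(\lambda)V(\lambda)=\operatorname{diag}(P(\lambda),I_{N-n})$ for some unimodular $U(\lambda)$ and $V(\lambda)$ [8]. It is *strong* if the same relation holds between the reversed polynomials.

Fiedler's companion matrices [7] and their block versions [1] have led to several families of strong linearizations. Das and Pillai [5] unite these families as the extended generalized Fiedler pencils (EGFPs). They study the block tridiagonal and block penta-diagonal members, with numerical computation in view. The basic banded example is the generalized Fiedler pencil $T_P$ of [1], which for $m=5$ is
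$$T_P(\lambda)=\begin{bmatrix}\lambda A_5+A_4&-I_n&&&\\-I_n&0&\lambda I_n&&\\&\lambda I_n&\lambda A_3+A_2&-I_n&\\&&-I_n&0&\lambda I_n\\&&&\lambda I_n&\lambda A_1+A_0\end{bmatrix}.\tag{1.1}$$
For general $m$ the pattern is continued from the lower right corner to $m$ block rows. For even $m$ the first diagonal block is $-A_m^{-1}$.

The *lower bandwidth* of a family of matrix polynomials is the least $p\geq0$ such that the scalar $(i,j)$ entry of every member vanishes whenever $i-j>p$. The *upper bandwidth* is defined by transposition. For $m\geq2$, both bandwidths of $T_P$ equal $n$.

How much narrower can a linearization be? For a single monic $P(\lambda)$, the Jordan form gives a bidiagonal one, but it is discontinuous in $P$. If the eigenvalues are simple, the pencil $T$ of the scalar polynomial $\det P(\lambda)$ is a tridiagonal linearization, and it is continuous in $P$. So the question concerns constructions that remain continuous and correct at multiple eigenvalues. These may use determinants, norms, conjugation or singular values. Such operations can help: Example 3.9 gives a continuous Hessenberg form of all $3\times3$ matrices under similarity.

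Earlier results assume more than continuity of the pencil. Ma and Zhan [13] and De Terán and Hernando [6] study the sparsity of companion matrices and pencils of scalar polynomials, with entries that are rational or polynomial in the coefficients. Arnold's theory of versal deformations [2] gives the parameter count $mn^2$ near $n$ equal Jordan blocks of size $m$, when the similarity transformations are holomorphic. Grove and Pedersen [9] and Jacob [11] study diagonal and Hessenberg reduction by continuous unitary transformations. Nonlinear spectrum-preserving maps are studied in [3] in the holomorphic setting, and continuous spectrum-shrinking maps in [4]. We know of no earlier sharp bound that uses only continuity and pointwise equivalence.

Our contributions are as follows. Let $n\ge2$, and consider continuous linearizations of the monic polynomials near $(\lambda-\lambda_0)^mI_n$.

- We attach to each of them an integer $k$, which compares the eigenvectors of the pencil with those of $P(\lambda)$. The eigenvector recovery formulas of [5] say that $k=1$ for EGFPs. Our main step is that **$k$ is odd whenever $mn\ge4$** (Theorem 3.4).
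- For $mn\ge4$, the linearization therefore induces a map of odd degree, and its image has real Hausdorff dimension at least $2mn^2$ (Theorem 3.6 and Corollary 3.7). Both conclusions fail for $mn<4$.
- The least lower bandwidth is $n$ for $m\ge3$. For $m\le2$ it is $n-1$, except that it is $1$ when $(n,m)=(3,1)$ (Corollary 3.11). Enlarging the pencil does not lower these values.

Section 2 collects the tools, and Section 3 proves these results. Section 4 transfers the bandwidth bound to four classes of structured polynomials and to rational matrices. Two lemmas are proved in the appendices.

**Notation.** We write $\mathcal M_{n,m}\cong\mathbb C^{mn^2}$ for the space of complex monic $n\times n$ matrix polynomials of degree $m$. The norm $\|\cdot\|$ is the Frobenius norm, and $e_1$ is the first coordinate vector. Homology and cohomology have integer coefficients, and $c_1$ is the first Chern class. Throughout, $n\ge2$.

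## 2. Preliminaries

A square holomorphic matrix function $F(\lambda)$ is *regular* if $\det F\not\equiv0$. Its elementary divisors at $\mu$ are read from its local Smith form, and their number is $\dim\ker F(\mu)$. They are unchanged by factors that are holomorphic and invertible near $\mu$.

The first invariant polynomial of a matrix polynomial is the greatest common divisor of its entries. Hence, for a monic scalar polynomial $f$ and $S\in\mathcal M_{n,m}$,
$$\begin{aligned}&S\text{ has the Smith form of }fI&&\Longrightarrow\ S=fI,\\&S\text{ has the Smith form of }f\cdot(\lambda I-X)&&\Longrightarrow\ S=f\cdot(\lambda I-X'),\ X'\text{ similar to }X.\end{aligned}\tag{2.1}$$

Our lower bounds hold for the following objects, which are more general than continuous linearizations.

**Definition 2.1.** Let $\lambda_0\in\mathbb C$ and $P_*:=(\lambda-\lambda_0)^mI_n$. A *continuous model of grade $g$* is a continuous map $P\mapsto L_P$ from a neighborhood of $P_*$ in $\mathcal M_{n,m}$ to the regular $N\times N$ matrix polynomials of degree at most $g$, such that $L_P$ and $P$ have the same elementary divisors in a fixed open disc $\Delta$ about $\lambda_0$.

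The size $N$ is arbitrary, and necessarily $N\geq n$. A continuous linearization is a continuous model of grade $1$.

The next lemma is a matrix form of the Weierstrass preparation theorem. We include its proof.

**Lemma 2.2.** *Let $\mathcal A$ be a finite-dimensional real affine space of $N\times N$ matrix functions holomorphic near $\lambda_0$. Let $K\in\mathcal A$ be regular, and suppose that its elementary divisors at $\lambda_0$ are $q$ copies of $(\lambda-\lambda_0)^d$. On any sufficiently small disc about $\lambda_0$, every $F\in\mathcal A$ close enough to $K$ factors as*
$$F=U_F\operatorname{diag}(W_F,I_{N-q})V_F,\qquad W_F\in\mathcal M_{q,d},\qquad W_K=(\lambda-\lambda_0)^dI_q.$$
*Here $U_F$ and $V_F$ are holomorphic and invertible on the disc, and all factors depend smoothly on $F$. If $N=q$, the following also hold.*

(a) *If $K=(\lambda-\lambda_0)^dI_q$ and $F\in\mathcal M_{q,d}$, then $W_F=F$.*

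(b) *If the differences of elements of $\mathcal A$ have arbitrary Taylor coefficients of orders $0,\ldots,d-1$ at $\lambda_0$, then $F\mapsto W_F$ is a submersion at $K$.*

*Proof.* Take $\lambda_0=0$. Choose a nonsingular submatrix of $K(0)$ of order $N-q$. Block elimination with this pivot reduces $F$ to $\operatorname{diag}(S_F,I_{N-q})$, where $S_F$ is the Schur complement. The local Smith form of $S_K$ is $\lambda^dI_q$. So $S_K=\lambda^dH$, with $H$ invertible on a small closed disc.

Let $\mathcal B$ be the Banach algebra of $q\times q$ matrix functions that are continuous on this disc and holomorphic inside. The map $(U,W)\mapsto UW$ from $\mathcal B\times\mathcal M_{q,d}$ to $\mathcal B$ has, at $(H,\lambda^dI_q)$, the derivative
$$(\dot U,\dot W)\mapsto\lambda^d\dot U+H\dot W.$$
This derivative is bijective. Indeed, the value $\dot S$ forces $\dot W$ to be the Taylor polynomial of order $d-1$ of $H^{-1}\dot S$, and then it determines $\dot U$. The inverse function theorem gives the factorization. Its local uniqueness gives (a), and the formula for $\dot W$ gives (b). $\square$

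We use standard properties of Brouwer degree and characteristic classes [10, 14]. Let $\mathcal V_c$ be the space of $(c+n-1)\times c$ matrices of rank $c$. It is homotopy equivalent to a complex Stiefel manifold. It is $(2n-2)$-connected, and for $c\geq2$ the map
$$\mathcal V_{c-1}\to\mathcal V_c,\qquad M\mapsto\operatorname{diag}(M,1),$$
is an isomorphism on $H_{2n-1}$ [10, 12]. Since $\mathcal V_1=\mathbb C^n\setminus\{0\}$, these maps identify every $H_{2n-1}(\mathcal V_c)$ with $\mathbb Z$.

Set $Y:=\{z\in\mathbb C:|z|=\frac12\}\times\mathbb{CP}^{n-1}$. For a continuous $M:Y\to\mathcal V_c$, let $D(M)\in\mathbb Z$ be the image of the fundamental class of $Y$. We use the classical complex reflection map [12]
$$R(z,\ell):=I_n+(z-1)\Pi_\ell,\qquad |z|\le\tfrac12,\quad\ell\in\mathbb{CP}^{n-1},$$
where $\Pi_\ell$ is the orthogonal projector onto the line $\ell$.

**Lemma 2.3.** *We have $D(Re_1)=\pm1$.*

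*Proof.* On $\{|z|\le\frac12\}\times\mathbb{CP}^{n-1}$, whose boundary is $Y$, the vector $Re_1$ vanishes only at $z=0$, $\ell=\mathbb Ce_1$. In the coordinates $\ell=[1:y]$ it equals $(z,-y)$ to first order. So this zero is nondegenerate. $\square$

## 3. Continuous linearizations of $P(\lambda)$

Fix a continuous model $L$. After a translation we may take $\lambda_0=0$. Apply Lemma 2.2 to $K=L_{P_*}$, with $q=n$ and $d=m$. After shrinking $\Delta$ and the domain of $L$, we obtain
$$L_P=U_P\operatorname{diag}(\Phi(P),I_{N-n})V_P\quad\text{on }\Delta,\qquad\Phi(P):=W_{L_P},\tag{3.1}$$
with all factors continuous in $P$. We may assume that all eigenvalues of $P$ and of $\Phi(P)$ lie in $\Delta$. Then $\Phi(P)\in\mathcal M_{n,m}$ has the Smith form of $P$. Note that (3.1) relates $L_P$ continuously to $\Phi(P)$. It gives no continuous equivalence between $L_P$ and $P$.

For $\rho>0$ define
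$$\Omega:=\{(P,\mu):\ |\mu|<\rho,\ \|P^{(j)}(\mu)\|<\rho\text{ for }j=0,\ldots,m-1\}.$$
Fix $\rho$ so small that $P$ is in the domain of $\Phi$ and $\mu\in\Delta$ for all $(P,\mu)\in\Omega$. In the coordinates $\mu,P(\mu),\ldots,P^{(m-1)}(\mu)$, the set $\Omega$ is a product of open balls. Let
$$\Sigma:=\{(P,\mu)\in\Omega:\operatorname{rank}P(\mu)=n-1\}.$$
The spaces $\ker P(\mu)$ and $\ker L_P(\mu)$ form complex line bundles $\mathcal K$ and $\mathcal K_L$ over $\Sigma$.

**Proposition 3.1.** *The group $H^2(\Sigma)$ is infinite cyclic and is generated by $c_1(\mathcal K)$.*

*Proof.* The map $(P,\mu)\mapsto P(\mu)$ is a homotopy equivalence from $\Sigma$ to the space of $n\times n$ matrices of rank $n-1$. Taking kernels makes the latter space a fibre bundle over $\mathbb{CP}^{n-1}$. Its fibre is the space of $n\times(n-1)$ matrices of full rank, which is homotopy equivalent to the $2$-connected group $SU(n)$. So the kernel map is an isomorphism on $H^2$. It pulls the tautological bundle back to $\mathcal K$. $\square$

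**Definition 3.2.** The *multiplier* of $L$ is the integer $k$ such that $c_1(\mathcal K_L)=k\,c_1(\mathcal K)$.

Consider an EGFP whose matrix assignments are nonsingular and continuous in $P$. The recovery maps of [5, Section 5] are then bundle isomorphisms $\mathcal K_L\to\mathcal K$, so $k=1$. A general continuous model comes with no recovery map. We obtain information about $k$ from the collision of two double eigenvalues instead.

Let $\mathcal N$ be the set of nonzero nilpotent $2\times2$ matrices, and let $J:=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. Each $Z\in\mathcal N$ has the form
$$Zx=\det[x,w]\,w\tag{3.2}$$
for a vector $w\ne0$ that is unique up to sign. Thus $\mathcal N\cong(\mathbb C^2\setminus\{0\})/\{\pm1\}$. It deformation retracts onto $\mathcal N_\varepsilon:=\{Z\in\mathcal N:\|Z\|=\varepsilon\}\cong\mathbb{RP}^3$.

**Lemma 3.3.** *Let $r>0$, and let $\Psi$ be a continuous map from a neighborhood of $\{(\lambda^2-z)I_2:|z|\le r^2\}$ in $\mathcal M_{2,2}$ to $\mathcal M_{2,2}$ that preserves Smith forms. Put $Q_Z:=(\lambda+r)((\lambda-r)I_2-Z)$. For small $Z\in\mathcal N$, use (2.1) to define $\psi(Z)\in\mathcal N$ by $\Psi(Q_Z)=Q_{\psi(Z)}$. Then, for all small $\varepsilon>0$, the loop $a\mapsto\psi(aJ)$, $|a|=\varepsilon$, is not contractible in $\mathcal N$.*

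The proof is in Appendix A.

**Theorem 3.4.** *If $mn\ge4$, then the multiplier of every continuous model is odd.*

*Proof.* For $Q=\lambda^2I_2+\lambda Q_1+Q_0$ and $\delta>0$, define $P_Q\in\mathcal M_{n,m}$ by
$$P_Q:=\begin{cases}\operatorname{diag}\big((\lambda-\delta)^{m-2}Q,\ (\lambda-\delta)^mI_{n-2}\big)&\text{if }m\ge2,\\[1ex]\lambda I_n-\operatorname{diag}\left(\begin{bmatrix}0&\delta I_2\\-Q_0/\delta&-Q_1\end{bmatrix},\ \delta I_{n-4}\right)&\text{if }m=1.\end{cases}$$
Away from $\delta$, the elementary divisors of $P_Q$ are those of $Q$. Fix $\delta$ so small that $(P_{\lambda^2I_2},0)\in\Omega$.

Apply Lemma 2.2 to $K=L_{P_{\lambda^2I_2}}$, with $q=d=2$, on a disc in $\Delta$ that omits $\delta$. For $Q$ near $\lambda^2I_2$, this gives a continuous equivalence between $L_{P_Q}$ and $\operatorname{diag}(\Psi(Q),I_{N-2})$. The map $\Psi$ preserves Smith forms, so Lemma 3.3 applies for small $r$.

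For small $r$ and then small $\varepsilon$, consider
$$\iota:\mathcal N_\varepsilon\to\Sigma,\qquad\iota(Z):=(P_{Q_Z},r).$$
The equivalence identifies $\iota^*\mathcal K_L$ with $\psi^*\mathcal E$, where $\mathcal E$ is the kernel bundle over $\mathcal N$.

The bundle $\mathcal E$ is nontrivial. By (3.2), a nowhere vanishing section would have the form $h(w)w$, where $h:\mathbb C^2\setminus\{0\}\to\mathbb C\setminus\{0\}$ is odd. An odd function has odd winding number on a circle centered at $0$. But such a circle is contractible in $\mathbb C^2\setminus\{0\}$. Hence $c_1(\mathcal E)\neq0$.

By Lemma 3.3, $\psi:\mathcal N_\varepsilon\to\mathcal N$ is an isomorphism on $H_1=\mathbb Z/2$. By the universal coefficient theorem, it is an isomorphism on $H^2=\operatorname{Ext}(H_1,\mathbb Z)=\mathbb Z/2$. Therefore
$$k\,\iota^*c_1(\mathcal K)=\psi^*c_1(\mathcal E)\ne0\quad\text{in }\mathbb Z/2,$$
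and $k$ is odd. $\square$

We next examine $\Phi$ near a polynomial with $m$ eigenvalues of multiplicity $n$. Choose distinct $\mu_1,\ldots,\mu_m$, and set $f:=\prod_i(\lambda-\mu_i)$. Take the $\mu_i$ so close to $0$ that every $(fI_n,\mu_i)$ lies in $\Omega$. For $X\in\mathbb C^{n\times n}$ with $\|X\|\le\varepsilon$, where $\varepsilon$ is small, define
$$P_{i,X}:=\frac{f(\lambda)}{\lambda-\mu_i}\big((\lambda-\mu_i)I_n-X\big).$$
By (2.1),
$$\Phi(P_{i,X})=P_{i,B_i(X)},\tag{3.3}$$
where $B_i$ is continuous and $B_i(X)$ is similar to $X$.

If $\xi$ is a simple eigenvalue of $X$, then $(P_{i,X},\mu_i+\xi)\in\Sigma$. By (3.1) and (3.3), each $B=B_i$ therefore satisfies
$$c_1\big(\ker(\xi I-B(X))\big)=k\,c_1\big(\ker(\xi I-X)\big)\tag{3.4}$$
over the space of such pairs $(X,\xi)$.

**Lemma 3.5.** *Let $B$ be continuous on the ball $\|X\|\le\varepsilon$ in $\mathbb C^{n\times n}$. Suppose that $B(X)$ is always similar to $X$ and that (3.4) holds. Then the local degree of $B$ at $0$ is $k^{n(n-1)}$.*

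The proof is in Appendix B.

**Theorem 3.6.** *For every continuous model, the local degree of $\Phi$ at $P_*$ is $k^{mn(n-1)}$. If $mn\ge4$, this degree is odd, and $\Phi$ maps every neighborhood of $P_*$ onto a neighborhood of $P_*$.*

*Proof.* By (2.1), each of $P_*$ and $fI_n$ is its own only preimage under $\Phi$. Hence the local degrees at these two points agree when the $\mu_i$ are small enough.

Use the affine coordinates $X_i:=-P(\mu_i)/f'(\mu_i)$, $i=1,\ldots,m$, on $\mathcal M_{n,m}$. Their origin is $fI_n$, and $P_{i,X}$ has coordinates $(0,\ldots,X,\ldots,0)$. Let $\Phi_1,\ldots,\Phi_m$ be the components of $\Phi$. Since $\Phi$ preserves the rank at $\mu_i$, the component $\Phi_i$ vanishes exactly when $X_i=0$.

For $0\le t\le1$, consider the map whose $i$th component is
$$\Phi_i(tX_1,\ldots,tX_{i-1},X_i,tX_{i+1},\ldots,tX_m).$$
It vanishes only at the origin. It equals $\Phi$ for $t=1$ and $B_1\times\cdots\times B_m$ for $t=0$. Lemma 3.5 now gives the degree. It is odd by Theorem 3.4 if $mn\ge4$. A map of nonzero local degree covers a neighborhood of the image point. $\square$

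**Corollary 3.7.** *If $mn\ge4$, the image of a continuous model has Hausdorff dimension at least $2mn^2$. In particular, at least $mn^2$ entries of the coefficient matrices of $L_P$ are nonconstant functions of $P$. The pencil $T_P$ attains both bounds.*

*Proof.* The map $F\mapsto W_F$ is smooth, so it does not increase Hausdorff dimension. By Theorem 3.6, it maps the image of $L$ onto a set with nonempty interior in $\mathbb C^{mn^2}$. If only $t$ entries are nonconstant, the image of $L$ lies in an affine space of real dimension $2t$. Finally, for monic $P$, each of $A_0,\ldots,A_{m-1}$ occurs once in $T_P$, and all other coefficients are constant. $\square$

**Corollary 3.8.** *Let $n\ge4$. Let $B$ be a continuous map from a neighborhood of $0$ in $\mathbb C^{n\times n}$ to $\mathbb C^{n\times n}$ such that $B(A)$ is similar to $A$ for every $A$. Then the image of $B$ contains a neighborhood of $0$.*

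*Proof.* Apply Theorem 3.6 to the model $\lambda I-A\mapsto\lambda I-B(A)$. By Lemma 2.2(a), this model equals $\Phi$. $\square$

Every complex matrix is similar to a Hessenberg matrix and to a symmetric matrix. Corollary 3.8 shows that neither can be chosen continuously when $n\ge4$. One cannot even make a single prescribed entry vanish continuously. The next example shows that the hypothesis $mn\ge4$ is needed.

**Example 3.9.** Let $m=1$ and $n\in\{2,3\}$. We construct a continuous $H(A)$ similar to $A$. It suffices to treat matrices of trace zero, since a multiple of the identity can be added back. Put $s:=\|A\|$ and $H(0):=0$. For $n=2$, take
$$H(A):=\begin{bmatrix}0&-\det(A)/s\\s&0\end{bmatrix}.$$
For $A\neq0$, both matrices are nonderogatory and have the same characteristic polynomial. The entries of $H(A)$ are $O(s)$, so $H$ is continuous.

For $n=3$ and $A\ne0$, set
$$\mu:=-\frac{\operatorname{tr}(A^2A^*)}{s^2},\qquad\tau:=\frac{\operatorname{tr}(A^2)}3,\qquad q(\lambda):=\lambda^2+\mu\lambda-\tau,\qquad\beta:=\|q(A)\|^{1/2}.$$
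The matrix $q(A)$ is the component of $A^2$ orthogonal to $I$ and $A$. So $\beta=0$ exactly when $A$ is derogatory. Also $|\mu|\le s$, $|\tau|\le s^2$ and $\beta\le s$. Write
$$\det(\lambda I-A)=(\lambda-\mu)q(\lambda)+u\lambda+v.$$
The Cayley–Hamilton theorem gives $uA+vI=-(A-\mu I)q(A)$. Since $A$ and $I$ are orthogonal, $|u|\le2\beta^2$ and $|v|\le2s\beta^2$. Define
$$H(A):=\begin{bmatrix}0&\tau/s&-v/(s\beta)\\s&-\mu&-u/\beta\\0&\beta&\mu\end{bmatrix},$$
where the two quotients involving $\beta$ are $0$ if $\beta=0$. These quotients have modulus at most $2\beta$, and all entries are $O(s)$. So $H$ is continuous.

Expansion along the last column shows that $H(A)$ and $A$ have the same characteristic polynomial. If $\beta>0$, both are nonderogatory, and hence similar. If $\beta=0$, the nontrivial invariant factors of $A$ are $q$ and $\lambda-\mu$. In that case $H(A)$ is a direct sum of cyclic matrices with these characteristic polynomials, so it is again similar to $A$.

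For both values of $n$, the image of $H$ lies in a proper real subspace of $\mathbb C^{n\times n}$. By Theorem 3.6, these models have $k=0$. $\blacksquare$

### 3.1. Least bandwidth of continuous linearizations

A band of lower and upper bandwidth smaller than $n$ can still hold $mn^2$ parameters, so Corollary 3.7 does not determine the least bandwidth. We use the multiplier directly.

**Theorem 3.10.** *Let $mn\ge4$. Every continuous model, of any size and grade $g$, has lower and upper bandwidth at least $n-1$. If $g\le m-2$, both bandwidths are at least $n$.*

*Proof.* The transpose of a model is a model, so we treat the lower bandwidth. Suppose that it is at most $n-1$.

Let $\Omega^\times:=\{(P,\mu)\in\Omega:\det P(\mu)\ne0\}$. Evaluation $(P,\mu)\mapsto P(\mu)$ is a homotopy equivalence $\Omega^\times\to GL_n(\mathbb C)$. Call a map $Y\to\Omega^\times$ *standard* if its composition with evaluation is homotopic to $R|_Y$. All standard maps are homotopic. For small $s>0$, the map
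$$\eta(y):=(P_{1,sR(y)},\mu_1)$$
is standard. If $(P,\mu)\in\Omega$ and $P(\mu)=0$, then $y\mapsto(P+sR(y),\mu)$ is standard too. So every neighborhood of such a point contains the image of a standard map.

For $1\le c\le N-n+1$, let $M_c$ be the leading $(c+n-1)\times c$ submatrix of $L_P(\mu)$. It contains all nonzero entries of the first $c$ columns. Since $L_P(\mu)$ is invertible on $\Omega^\times$, we have $M_c\in\mathcal V_c$ there. Let $D_c:=D(M_c)$, computed along any standard map, and set $D_0:=0$.

*Step 1: $D_{N-n+1}\ne0$.* By (3.1) and (3.3), along $\eta$ we have
$$L_P(\mu_1)=U_P(\mu_1)\operatorname{diag}\big(-f'(\mu_1)B_1(sR(y)),\,I_{N-n}\big)V_P(\mu_1).$$
The outer factors extend invertibly over the ball $\|X\|\le\varepsilon$. Since $GL_N(\mathbb C)$ is connected, they can be deformed to any constant invertible matrices. Deform the left factor to $I_N$, and the right factor to the permutation that moves columns $2,\ldots,n$ to the end. This gives
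$$D_{N-n+1}=D\big(B_1(sR)e_1\big).$$

For $|z|\le\frac12$, the matrix $B_1(sR(z,\ell))$ is similar to $s\operatorname{diag}(z,1,\ldots,1)$. So it equals $s(I+(z-1)\Pi'(z,\ell))$, where $\Pi'$ is a continuous idempotent of rank one. Let $\varphi(\ell)$ be the range of $\Pi'(0,\ell)$, which is $\ker B_1(sR(0,\ell))$.

Deform $\Pi'(z,\ell)$ to $\Pi'(0,\ell)$ by shrinking its first argument. Then deform it linearly to $\Pi_{\varphi(\ell)}$. Both deformations run through idempotents, so $I+(z-1)\Pi'$ stays invertible on $Y$. Thus $B_1(sR)$ is homotopic to $(z,\ell)\mapsto R(z,\varphi(\ell))$.

Since $\ker R(0,\ell)=\ell$, formula (3.4) says that $\varphi$ acts on $H^2(\mathbb{CP}^{n-1})$ as multiplication by $k$. So $\varphi$ has degree $k^{n-1}$. By Lemma 2.3 and Theorem 3.4,
$$D_{N-n+1}=\pm k^{n-1}\ne0.$$

*Step 2: an entry that cannot be removed.* Choose $c$ with $D_c\ne D_{c-1}$. Let $t_P(\lambda)$ be the $(c+n-1,c)$ entry of $L_P$. Then
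$$M_c=\begin{bmatrix}M_{c-1}&*\\0&t_P(\mu)\end{bmatrix},$$
where the first block column is absent if $c=1$.

We claim that the values $t_P(\mu)$ along a standard map cannot all lie in a half-plane $\operatorname{Re}(\bar\zeta t)\ge0$ with $|\zeta|=1$. If they did, we could move this entry linearly to $\zeta$. It would be nonzero at all positive times, and $M_{c-1}$ has full column rank, so $M_c$ would stay in $\mathcal V_c$. We could then shrink $*$ to zero and rotate $\zeta$ to $1$. This would give $D_c=D_{c-1}$, and the claim follows.

In particular, $t_P(\mu)$ does not vanish identically along any standard map. So the lower bandwidth is at least $n-1$. By applying the claim to standard maps in a small neighborhood of $(P,\mu)$, we also obtain
$$(P,\mu)\in\Omega,\quad P(\mu)=0\quad\Longrightarrow\quad t_P(\mu)=0.\tag{3.5}$$

*Step 3: the case $g\le m-2$.* For small $X$, the polynomial $P=P_{1,X}$ vanishes at $\mu_2,\ldots,\mu_m$, and the pairs $(P,\mu_j)$ lie in $\Omega$. By (3.5), $t_P$ has $m-1$ distinct roots. Its degree is at most $m-2$, so $t_P=0$. Hence $t_P(\mu)$ vanishes identically along $\eta$, which contradicts Step 2. $\square$

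**Corollary 3.11.** *For $n\geq2$, the least lower bandwidth of a continuous strong linearization on $\mathcal M_{n,m}$ is*
$$\begin{cases}n&\text{if }m\ge3,\\n-1&\text{if }m\le2\text{ and }(n,m)\ne(3,1),\\1&\text{if }(n,m)=(3,1).\end{cases}$$
*The same holds for the upper bandwidth. In the first two cases, one linearization attains both values. No continuous model of grade $1$, of any size, has a smaller lower or upper bandwidth.*

*Proof.* Theorem 3.10 gives the lower bounds for $mn\ge4$. For $m=1$ and $n\in\{2,3\}$, we must exclude a triangular model. We use the usual monodromy argument.

In a triangular model, $L_{P_*}(0)$ has nullity $n$, so at least $n$ of its diagonal entries vanish. Since $\det L_{P_*}$ has a zero of order $n$ at $0$, each of these entries has a simple zero there. Such a zero persists under perturbation and selects an eigenvalue of $P$ continuously. This is impossible along a small loop with characteristic polynomials $\lambda^n-\delta e^{\mathrm i\theta}$, $0\le\theta\le2\pi$.

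For $m\ge3$, the pencil $T_P$ attains the bound. For $m=2$ we have
$$T_P=\begin{bmatrix}-I_n&\lambda I_n\\\lambda I_n&\lambda A_1+A_0\end{bmatrix}.$$
Listing its rows and columns in the order $1,n+1,\ldots,2n,2,\ldots,n$ makes both bandwidths $n-1$. For $m=1$, use $P$ itself if $n\ne3$. If $n=3$, use Example 3.9 or its transpose. $\square$

**Remark 3.12.** Theorem 3.10 also applies to reductions that keep the size and the degree, such as those studied in [15]. For $n\ge3$ and $m\ge2$, there is no continuous way to assign to every $P\in\mathcal M_{n,m}$ a Hessenberg matrix polynomial of the same size, degree and Smith form.

## 4. Structured matrix polynomials and rational matrices

EGFPs are also used in [5] for structured polynomials and for rational matrices. A linearization of such a class need not be defined on an open subset of $\mathcal M_{n,m}$. The following proposition transfers our bound.

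**Proposition 4.1.** *Let $d\ge3$, and let $\mathcal A$ be a finite-dimensional real affine space of $n\times n$ matrix functions holomorphic near $\lambda_0$. Suppose that $\mathcal A$ satisfies the hypothesis of Lemma 2.2(b) and contains $G_0=(\lambda-\lambda_0)^dH(\lambda)$, with $H(\lambda_0)$ invertible. Consider a continuous map from a neighborhood of $G_0$ in $\mathcal A$ to regular pencils of a fixed size. If it preserves the elementary divisors in a fixed disc about $\lambda_0$, then both of its bandwidths are at least $n$.*

*Proof.* By Lemma 2.2(b), the map $G\mapsto W_G$ has a smooth local right inverse that sends $(\lambda-\lambda_0)^dI_n$ to $G_0$. Composing it with the given map yields a continuous model of grade $1$ on $\mathcal M_{n,d}$. Now apply Theorem 3.10. $\square$

**Corollary 4.2.** *Let $m\ge6$, and consider one of the classes of real, Hermitian, $T$-even or $T$-palindromic $n\times n$ matrix polynomials, the last two with complex coefficients. A continuous linearization defined on all regular members of degree $m$ has both bandwidths at least $n$, whether or not it preserves the structure.*

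*Proof.* Among polynomials of degree at most $m$, these classes are the fixed spaces of the involutions $P\mapsto P^\sharp$, where $P^\sharp(\lambda)$ is, respectively,
$$\overline{P(\bar\lambda)},\qquad P(\bar\lambda)^*,\qquad P(-\lambda)^T,\qquad\lambda^mP(1/\lambda)^T.$$
Take $\lambda_0=\mathrm i$ and $d=3$. By Hermite interpolation, there is an $F$ of degree at most $5$ with any prescribed first three Taylor coefficients at $\mathrm i$ and a triple zero at $-\mathrm i$. Then $F+F^\sharp$ belongs to the class and has the same three coefficients at $\mathrm i$.

Finally, let $G_0=(\lambda^2+1)^3S$, where $S$ is a member of the class of degree $m-6$ and $S(\mathrm i)$ is invertible. Outside the $T$-even class, take $S=(\lambda+1)^{m-6}I$. In the $T$-even class, take $\lambda^{m-6}I$ for even $m$. For odd $m$, take $I+\lambda^{m-6}Z$, with $Z\ne0$ small and skew-symmetric. Proposition 4.1 now applies. $\square$

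For odd $m$, the pencil $T_P$ attains this bound and preserves the real and Hermitian structures. After sign changes of block rows, it preserves the $T$-even structure. Reversing the order of the rows shows that the lower bound also applies to bands about the anti-diagonal, which are used in the palindromic case. The argument does not cover symmetric polynomials, and we make no claim for them.

**Corollary 4.3.** *Let $m\ge3$, and fix a minimal realization $C(\lambda E-A)^{-1}B$ of an $n\times n$ rational matrix, with $E$ nonsingular. Suppose that a Rosenbrock strong linearization of $G=P+C(\lambda E-A)^{-1}B$ is chosen continuously for all $P\in\mathcal M_{n,m}$. Then both of its bandwidths are at least $n$.*

*Proof.* By [5, Definition 2.1], such a pencil is unimodularly equivalent to
$$\operatorname{diag}\left(I,\begin{bmatrix}P&C\\B&A-\lambda E\end{bmatrix}\right).$$
So it has the elementary divisors of $G$ wherever $\lambda E-A$ is invertible. Choose $|\lambda_0|$ large, and choose the monic $P$ so that the first $m$ Taylor coefficients of $G$ at $\lambda_0$ vanish. The next coefficient tends to $I_n$ as $|\lambda_0|\to\infty$, so it is invertible. Apply Proposition 4.1 with $d=m$. $\square$

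## Appendix A. Proof of Lemma 3.3

*Step 1: a double cover.* Let $E$ be a $2q\times2q$ matrix of rank $q$ with $E^2=0$. Choose $V=[v_1,\ldots,v_q]$ with $\det[V,EV]=1$, and set
$$\omega:=Ev_1\wedge\cdots\wedge Ev_q\ne0.$$
Any other choice has the form $V'=VG+EVH$. Then $\det[V',EV']=(\det G)^2$, so $\det G=\pm1$ and $\omega'=\pm\omega$. Locally, $V$ can be chosen continuously in $E$. Thus the pairs $(E,\pm\omega)$ form a double cover of the space of such matrices. For $q=1$, this is the cover of $\mathcal N$ given by (3.2).

*Step 2: three loops.* Let $|\mu|=r$, and let $S=\lambda^2I+\lambda S_1+S_0$ be close to $(\lambda^2-\mu^2)I$. By the implicit function theorem, the equation $X^2+S_1X+S_0=0$ has a unique solution $X(S,\mu)$ near $\mu I$. This solution is continuous in $(S,\mu)$, and the neighborhoods can be chosen uniformly on the circle $|\mu|=r$. We have
$$S=(\lambda I+S_1+X)(\lambda I-X),$$
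and the first factor is invertible near $\mu$. So the elementary divisors of $X$ are those of $S$ near $\mu$.

For $|\mu|=r$, $0<|a|\le\varepsilon$ and $|b|\le\varepsilon$, put
$$Q_{\mu,a,b}:=((\lambda+\mu)I+bJ)((\lambda-\mu)I-aJ).$$
Its only elementary divisor near $\mu$ is $(\lambda-\mu)^2$. By (2.1), $\Psi$ fixes every $(\lambda^2-z)I$. Hence, for small $\varepsilon$,
$$\nu(\mu,a,b):=X(\Psi(Q_{\mu,a,b}),\mu)-\mu I$$
is a continuous map into $\mathcal N$. Consider the loops
$$\gamma_1(\mu):=\nu(\mu,\varepsilon,0),\qquad\gamma_2(\mu):=\nu(\mu,\varepsilon r/\mu,\varepsilon r/\mu),\qquad\gamma_3(a):=\nu(r,a,0)=\psi(aJ),$$
where $|\mu|=r$ and $|a|=\varepsilon$. The domain of $\nu$ retracts onto the torus with coordinates $(\arg\mu,\arg a)$. Therefore
$$[\gamma_2]=[\gamma_1]-[\gamma_3]\quad\text{in }H_1(\mathcal N)=\pi_1(\mathcal N)=\mathbb Z/2.$$
It suffices to show that $\gamma_1$ is contractible and that $\gamma_2$ is not.

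*Step 3: $\gamma_1$ is contractible.* The polynomial $Q_{\mu,\varepsilon,0}=(\lambda+\mu)((\lambda-\mu)I-\varepsilon J)$ lies in the domain of $\Psi$ for all $|\mu|\le r$. By (2.1), its image is $(\lambda+\mu)((\lambda-\mu)I-Z(\mu))$, where $Z(\mu)\in\mathcal N$ is continuous on this disc. On the boundary circle, uniqueness of $X(S,\mu)$ gives $Z(\mu)=\gamma_1(\mu)$.

*Step 4: $\gamma_2$ is not contractible.* Along $\gamma_2$ we have $Q_{\mu,a,b}=(\lambda^2-\mu^2)I-2\varepsilon rJ$, which depends only on $\mu^2$. For $|z|\le r^2$, write
$$\Psi\big((\lambda^2-z)I-2\varepsilon rJ\big)=\lambda^2I+\lambda S_1(z)+S_0(z),\qquad C_z:=\begin{bmatrix}0&I\\-S_0(z)&-S_1(z)\end{bmatrix}.$$
This polynomial has Smith form $\operatorname{diag}(1,(\lambda^2-z)^2)$. So $C_z$ is cyclic, with characteristic polynomial $(\lambda^2-z)^2$. Consequently $E_z:=C_z^2-zI_4$ has rank $2$ and square zero, also at $z=0$. Since the disc is simply connected, there is a continuous choice $\omega(z)$ in the cover of Step 1.

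Suppose that $\gamma_2$ is contractible. Then it lifts under (3.2) to a closed loop $w(\mu)$ in $\mathbb C^2\setminus\{0\}$. For $|\mu|=r$, set
$$X_\mu:=\mu I+\gamma_2(\mu),\qquad\widehat w(\mu):=\begin{bmatrix}I\\X_\mu\end{bmatrix}w(\mu),\qquad T:=\begin{bmatrix}I&I\\X_\mu&X_{-\mu}\end{bmatrix}.$$
The determinant $\det T=\det(X_{-\mu}-X_\mu)$ is close to $4\mu^2$. It is even in $\mu$, because the blocks have order $2$. So $\det T=4\mu^2\theta(\mu)^2$, where $\theta$ is continuous, even and close to $1$.

We have $C_{\mu^2}T=T\operatorname{diag}(X_\mu,X_{-\mu})$, and hence
$$E_{\mu^2}T=T\operatorname{diag}\big(2\mu\gamma_2(\mu),-2\mu\gamma_2(-\mu)\big).$$
Choose $v_\pm$ with $\det[v_\pm,w(\pm\mu)]=1$. By (3.2), $\gamma_2(\pm\mu)v_\pm=w(\pm\mu)$. The $4\times2$ matrix $V:=T\operatorname{diag}(v_+,v_-)$ then satisfies
$$E_{\mu^2}V=[\,2\mu\widehat w(\mu),\ -2\mu\widehat w(-\mu)\,],\qquad\det[V,E_{\mu^2}V]=4\mu^2\det T=(4\mu^2\theta(\mu))^2.$$
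Divide the first column of $V$ by $4\mu^2\theta(\mu)$. Step 1 gives
$$\omega(\mu^2)=\pm\,\theta(\mu)^{-1}\,\widehat w(\mu)\wedge\widehat w(-\mu).$$
By continuity, the sign is constant on the circle. The left side is nonzero and even in $\mu$, whereas the right side is odd in $\mu$. This contradiction proves the lemma. $\square$

## Appendix B. Proof of Lemma 3.5

Define $\widehat B(0):=0$ and
$$\widehat B(X):=\frac{\|X\|}{\varepsilon}\,B\!\left(\frac{\varepsilon X}{\|X\|}\right),\qquad X\ne0.$$
This map is continuous, preserves similarity classes and satisfies (3.4). It is proper, because $B$ has no zero on the sphere $\|X\|=\varepsilon$. It agrees with $B$ on that sphere, so its degree is the local degree of $B$ at $0$.

*Step 1: restriction to one similarity class.* Fix distinct $\xi_1,\ldots,\xi_n$, and let $\mathcal O$ be the similarity class of $\operatorname{diag}(\xi_1,\ldots,\xi_n)$. Let $\mathcal Z$ be a product of disjoint open discs centered at the $\xi_i$. Recording eigenlines and eigenvalues identifies the open set of matrices having one eigenvalue in each disc with $\mathcal O\times\mathcal Z$.

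This open set is its own preimage under $\widehat B$, and on it $\widehat B(x,\zeta)=(b_\zeta(x),\zeta)$. Put $\xi:=(\xi_1,\ldots,\xi_n)$. The homotopy
$$(x,\zeta)\mapsto(b_{\xi+t(\zeta-\xi)}(x),\zeta),\qquad0\le t\le1,$$
is proper. Indeed, $\widehat B$ is proper, and the segments from $\xi$ to a compact subset of $\mathcal Z$ fill a compact subset of $\mathcal Z$. Hence the degree of $\widehat B$ equals that of the proper map $b:=\widehat B|_{\mathcal O}$.

*Step 2: the degree on $\mathcal O$.* We use the standard description of $\mathcal O$ as a vector bundle. Send $X\in\mathcal O$ to the flag $(F_j)$, where $F_j$ is the sum of its first $j$ eigenlines. By the Schur decomposition, $X$ is a normal matrix determined by this flag plus an arbitrary matrix that maps each $F_j$ into $F_{j-1}$. So $\mathcal O$ is the total space of
$$\bigoplus_{i<j}\operatorname{Hom}(F_j/F_{j-1},F_i/F_{i-1}).$$
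This is the cotangent bundle of the flag manifold, and its complex rank is $p:=n(n-1)/2$.

The $i$th eigenline bundle on $\mathcal O$ is isomorphic to $F_i/F_{i-1}$. Let $h_i$ be its first Chern class. The Euler class of the cotangent bundle is
$$\mathbf e=\prod_{i<j}(h_i-h_j)\in H^{2p}(\mathcal O)\cong\mathbb Z.$$
It is nonzero, since the flag manifold has Euler characteristic $n!$. By (3.4), $b^*h_i=kh_i$, so $b^*\mathbf e=k^p\mathbf e$.

The Thom class $\mathbf u$ generates the compactly supported group $H_c^{2p}(\mathcal O)\cong\mathbb Z$, and its image in $H^{2p}(\mathcal O)$ is $\mathbf e$. Since $\mathbf e\neq0$, it follows that $b^*\mathbf u=k^p\mathbf u$. By the Thom isomorphism, $\mathbf u\smile\mathbf e$ is nonzero in the top group $H_c^{4p}(\mathcal O)\cong\mathbb Z$. The map $b^*$ multiplies this class by $k^{2p}$. Hence $b$ has degree $k^{2p}=k^{n(n-1)}$. $\square$
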